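# Order Doubling for a Space-Time Method in Terminal Optimal Control: Optimal values, Laguerre reconstruction and order barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the quadratic control of the heat equation towards a terminal target, with homogeneous Robin and initial data and a bounded, time-independent control operator. The problem is discretized by the space-time Petrov–Galerkin method of Crank–Nicolson type with uniform time step $\tau$. We show that the temporal error of the optimal value is $\mathcal O(\tau^2)$ for all $L_2$ targets, uniformly in the spatial discretization.

The computed control need not attain this value to the same accuracy. We construct one that does, by using its coefficients in a filtered Laguerre sum, without solving any further equation. For targets in $H^\sigma$, $0\le\sigma\le1$, and a spatial method with the usual $\mathcal O(h^2)$ elliptic error, the new control has error $\mathcal O((\tau+h)^{1+\sigma})$. No CFL or compatibility condition is needed.

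For distributed control without spatial discretization, we prove matching worst-case lower bounds. No stable post-processing exceeds the order $1+\sigma$. The order is at most $(1+\sigma)/2$ if the post-processing is also local in time, or if a damped one-step scheme such as a discontinuous Galerkin method is used.

## 1 Introduction

When a parabolic equation is steered towards a target at the final time, the misfit becomes the terminal value of the adjoint state. The misfit is in general no smoother than the target, and it need not satisfy the boundary condition. Hence, the optimal control has a layer at the final time, which a uniform temporal mesh does not resolve.

**Space-time discretization.** Beranek, Reinhold and Urban [1] discretize such a problem with states that are continuous and piecewise linear in time. Test functions and controls are piecewise constant. For the state, this is the Crank–Nicolson scheme, which hardly damps high frequencies. Its inf-sup constant in the natural norms depends on the CFL number [2]. Nevertheless, for the steep target $\tanh(50x)$, the experiments in [1] give almost the optimal value of the objective on very coarse temporal meshes.

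That value is computed with the *discrete* state, which leads to the following question.

> *How accurate is the reported value for rough targets, and does the discrete solution contain a control that attains it for the true heat equation?*

**Main results.** The reported value is of second order in time for all $L_2$ targets (Theorem 3.1), whereas the true cost of the computed control is only of first order in the worst case. The missing accuracy is stored in the Crank–Nicolson oscillations. We recover it by a linear map that acts only in time and does not depend on the differential operator, the control operator or the regularization parameter (Theorem 4.2).

For distributed control without spatial discretization, the worst-case orders in $\tau$ are as follows (Theorem 5.1 and Remark 5.2). The last two rows refer to targets in $H^\sigma$, $0\le\sigma\le1$.

| | method of [1] | damped one-step schemes |
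|---|---|---|
| optimal value, $L_2$ targets | $2$ | $\le1$ |
| computed control | $(1+\sigma)/2$ | $\le(1+\sigma)/2$ |
| best stable post-processing | $1+\sigma$ | $\le(1+\sigma)/2$ |

Second order for Crank–Nicolson schemes in optimal control is known under temporal regularity assumptions [3, 4, 5], which fail for our targets. We use two classical properties of the Cayley transform. It preserves solutions of Lyapunov equations [6], and its powers give the Laguerre coefficients of the semigroup [7, 8]. Detailed comparisons are given in Remarks 3.4 and 4.3.

**Model problem.** Let $I=(0,T)$ and let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain with boundary $\Gamma$. Set $H:=L_2(\Omega)$ and $V:=H^1(\Omega)$.

**Problem 1.1.** Let $U$ be a Hilbert space, $R:U\to H$ bounded and linear, $\mu\in L_\infty(\Gamma)$ positive, $\lambda>0$ and $y_d\in H$. Minimize
$$J(y,u):=\tfrac12\|y(T)-y_d\|_H^2+\tfrac\lambda2\|u\|_{\mathcal U}^2,\qquad \mathcal U:=L_2(I;U),$$
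subject to
$$\dot y-\Delta y=Ru\ \text{ in }I\times\Omega,\qquad \partial_\nu y+\mu y=0\ \text{ on }I\times\Gamma,\qquad y(0)=0.$$

By *distributed control* we mean $U=H$ and $R=\mathrm{id}$. Control on a subdomain is also covered by Problem 1.1. Inhomogeneous boundary data, as used in [1], are discussed in Remark 4.4.

**Organization of the paper.** Section 2 contains the discretization and auxiliary estimates. The optimal value is treated in Section 3. Section 4 introduces and analyzes the reconstruction, including a version for control constraints. The lower bounds are proved in Section 5, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Space-time formulation and discretization

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H$, and use $\|\cdot\|$ also for operator norms. Let $\mathcal H:=L_2(I;H)$. The form
$$a(\phi,\psi):=(\nabla\phi,\nabla\psi)+\int_\Gamma\mu\phi\psi$$
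defines a self-adjoint operator $A$ in $H$ with eigenvalues $0<\kappa_1\le\kappa_2\le\cdots$. For $0\le\sigma\le1$, the norm $\|v\|_\sigma:=\|A^{\sigma/2}v\|$ is equivalent to that of $H^\sigma(\Omega)=[H,V]_\sigma$.

Weyl's law $\kappa_j\sim c_\Omega j^{2/n}$ holds for Neumann conditions on Lipschitz domains [9]. It carries over to $A$ by the min-max principle, since the boundary term has relative form bound zero. We only need the consequence
$$\kappa_{j+1}/\kappa_j\to1,\tag{2.1}$$
and only for lower bounds.

Let $V_h\subset V$ be finite-dimensional, $\Pi_h$ the $H$-orthogonal projection onto $V_h$, and $A_h$ the operator induced by $a$ on $V_h$. Its eigenvalues are at least $\kappa_1$. Whenever $h$ appears in an error bound, we assume
$$\|A^{-1}-A_h^{-1}\Pi_h\|\le C_0h^2,\qquad h\le\tfrac12.\tag{2.2}$$
This holds for linear finite elements if the elliptic problem is $H^2$-regular. We also admit $V_h=V$, with $\Pi_h=\mathrm{id}$, $A_h=A$ and all terms in $h$ set to zero.

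Let $K\ge8$, $\tau:=T/K$ and $\delta:=(\tau,h)$. On the uniform temporal mesh, we use the following spaces:

- $\mathcal Y_\delta$: continuous, piecewise linear, $V_h$-valued functions vanishing at $t=0$;
- $\mathcal Z_\delta$: piecewise constant $V_h$-valued functions;
- $\mathcal U_\delta$: piecewise constant $U$-valued functions.

The discrete problem is to minimize $J$ over $\mathcal Y_\delta\times\mathcal U_\delta$ subject to
$$\int_I(\dot y_\delta,z)+a(y_\delta,z)\,dt=\int_I(Ru_\delta,z)\,dt\qquad\forall z\in\mathcal Z_\delta.\tag{2.3}$$
The optimal control automatically takes values in $R^*V_h$, as in variational discretization [10]. For distributed control, we therefore obtain exactly the discrete solution of [1].

Optimal quantities carry a bar. The optimal values of the continuous, the spatially discrete and the fully discrete problem are $\bar J$, $\bar J_h$ and $\bar J_\delta$. Unless stated otherwise, constants $C,c>0$ may depend on $\Omega,\mu,T,\lambda,\|R\|,C_0$ and on the cutoff function fixed in Section 4. They never depend on $K$, $h$ or $y_d$.

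### 2.2 Reduction to the final time

From now on, controls and adjoint states are written as functions of the *remaining time* $s=T-t$. For $k\ge0$, set $I_k:=(k\tau,(k+1)\tau)$, $s_k:=(k+\frac12)\tau$ and
$$r(x):=\frac{1-x/2}{1+x/2},\qquad c_k(x):=\frac{r(x)^k}{1+x/2}.$$
Define the self-adjoint contractions
$$Z(s):=e^{-sA},\qquad Z_h(s):=e^{-sA_h}\Pi_h,\qquad Z_\delta(s):=c_k(\tau A_h)\Pi_h\quad(s\in I_k).$$
Thus, $Z_\delta$ consists of half an implicit Euler step followed by Crank–Nicolson steps, cf. [11].

One step of (2.3) reads $y^{j+1}=r(\tau A_h)y^j+\tau c_0(\tau A_h)\Pi_hRu^j$. Hence $y_\delta(T)=\int_IZ_\delta Ru_\delta\,ds$, in analogy with $y(T)=\int_IZRu\,ds$. With $P:=RR^*$, we introduce the Gramian
$$G:=\int_IZ(s)PZ(s)\,ds\ge0,$$
and likewise $G_h$ and $G_\delta$.

For $p:=\lambda^{-1}(y_d-\bar y(T))$, the adjoint state is $\bar z=\lambda Zp$, and the gradient equation is $\lambda\bar u=R^*\bar z$. It follows that $\bar y(T)=Gp$ and
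$$p=(\lambda+G)^{-1}y_d,\qquad \bar u=R^*Zp,\qquad \bar J=\tfrac\lambda2\big((\lambda+G)^{-1}y_d,y_d\big).\tag{2.4}$$
The same formulas hold with the index $h$ or $\delta$. In particular,
$$\|p-p_\delta\|=\|(\lambda+G_\delta)^{-1}(G_\delta-G)p\|\le\lambda^{-1}\|(G-G_\delta)p\|.\tag{2.5}$$
Since $\|A^{1/2}Z(s)\|\le s^{-1/2}$, the operator $G$ is bounded from $H$ to $V$. Together with $\|p\|\le\lambda^{-1}\|y_d\|$ and $\lambda p=y_d-Gp$, this gives
$$\|p\|_\sigma\le C\|y_d\|_\sigma,\qquad\sigma\in\{0,1\}.\tag{2.6}$$

Let $\hat J(v)$ denote the *true cost* of a control $v$, that is, $J$ evaluated with the exact state. Expanding around the minimizer yields
$$\tfrac\lambda2\|v-\bar u\|_{\mathcal U}^2\le\hat J(v)-\bar J\le\tfrac12(\lambda+T\|R\|^2)\|v-\bar u\|_{\mathcal U}^2.\tag{2.7}$$

### 2.3 Auxiliary estimates

We have $1-r(x)r(x')=(x+x')c_0(x)c_0(x')$. Summing a geometric series gives, for $\kappa,\kappa'>0$,
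$$\tau\sum_{k=0}^{K-1}c_k(\tau\kappa)c_k(\tau\kappa')=\frac{1-r(\tau\kappa)^Kr(\tau\kappa')^K}{\kappa+\kappa'}.\tag{2.8}$$
The next two lemmas are of classical type, cf. [12]. We prove them in the form needed here.

**Lemma 2.1.** *For $x>0$ and $k\ge1$, we have with an absolute constant $C$*
$$|r(x)^k-e^{-kx}|\le C\min\{x/k,\ kx^3\},\tag{2.9}$$
$$|c_k(x)-e^{-(k+1/2)x}|\le C\min\{k^{-1},\ x^{1/2}k^{-3/2}\}.\tag{2.10}$$

*Proof.* For $x<2$, we have $r(x)=\exp(-2\operatorname{artanh}(x/2))$. For $x\ge2$, we have $|r(x)|=r(4/x)$. Therefore
$$0\le r(x)\le e^{-x}\quad(x\le2),\qquad |r(x)|\le e^{-4/x}\quad(x\ge2).\tag{2.11}$$
Let $x\le1$. Then $2\operatorname{artanh}(x/2)-x\le x^3/9$ and $|c_0(x)-e^{-x/2}|\le x^2$. For all $k\ge0$, this gives
$$|r(x)^k-e^{-kx}|\le\tfrac19kx^3e^{-kx},\qquad |c_k(x)-e^{-(k+1/2)x}|\le(x^2+kx^3)e^{-kx}.\tag{2.12}$$
Let $x\ge1$. Then $|r(x)|$ and $e^{-x}$ are at most $e^{-1/x}$. The two differences are thus bounded by $2e^{-k/x}$ and $4x^{-1}e^{-k/x}$, respectively.

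In both cases, the claims follow from the boundedness of $\xi^\alpha e^{-\xi}$ for $\alpha\ge0$, applied with $\xi=kx$ or $\xi=k/x$. ∎

**Lemma 2.2.** *Assume (2.2) and let $D:=Z-Z_h$. Then*
$$\|D(s)\|\le C\min\{1,h^2/s\},\qquad \|G-G_h\|\le Ch^2|\log h|,\tag{2.13}$$
$$\|Dq\|_{\mathcal H}+\|(G-G_h)q\|\le Ch^{1+\sigma}\|q\|_\sigma,\qquad\sigma\in\{0,1\}.\tag{2.14}$$
*Moreover, the Ritz projection $q_h\in V_h$ of $q\in V$ satisfies $\|q_h\|_1\le\|q\|_1$ and $\|q-q_h\|\le Ch\|q\|_1$.*

*Proof.* Set $S:=A^{-1}$ and $S_h:=A_h^{-1}\Pi_h$. The Laplace transform of $D$ is
$$\hat D(\zeta)=(1+\zeta S_h)^{-1}(S-S_h)(1+\zeta S)^{-1}.$$
Hence $\|\hat D(\zeta)\|\le2C_0h^2$ for $|\arg\zeta|\le3\pi/4$. We invert $\hat D(\zeta)$ and $\hat D(\zeta)/\zeta$ along the boundary of $\{|\arg\zeta|\le3\pi/4,\ |\zeta|\ge1/s\}$. This gives
$$\|D(s)\|\le Ch^2/s,\qquad \|D_1(s)\|\le Ch^2,\quad\text{where }D_1(s):=\int_0^sD.$$
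We also have $\|D(s)\|\le2$ and
$$G-G_h=\int_I(DPZ+Z_hPD)\,ds.$$
Integration yields (2.13), and (2.14) for $\sigma=0$.

Now let $q\in V$. On the imaginary axis, $\|\hat D(\zeta)q\|\le C_0h^2\|A(\zeta+A)^{-1}q\|$. Plancherel's theorem gives
$$\|Dq\|_{\mathcal H}\le C_0h^2\|AZq\|_{L_2(0,\infty;H)}\le C_0h^2\|q\|_1.$$
This also controls $\int_IZ_hPDq\,ds$. For the remaining term, integration by parts gives
$$\int_IDPZq\,ds=D_1(T)PZ(T)q+\int_ID_1PAZq\,ds.$$
Since $\|AZ(s)q\|\le s^{-1/2}\|q\|_1$, we obtain (2.14) for $\sigma=1$.

Finally, the Ritz projection is $a$-orthogonal. For $v\in H$, we have $(q-q_h,v)=a(q,(S-S_h)v)$ and $\|(S-S_h)v\|_1^2=((S-S_h)v,v)\le C_0h^2\|v\|^2$. This proves the last claim. ∎

## 3 The Optimal Value

For $V_h=V$, the operator $r(\tau A)^K$ does not converge to $e^{-TA}$ in norm, because $|r(\infty)|=1$. The Gramians nevertheless converge in norm with the full order.

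**Theorem 3.1 (Second order for all targets).** *There is an absolute constant $C_*$ such that, for every $V_h$, $\lambda>0$ and $y_d\in H$,*
$$\|G_h-G_\delta\|\le C_*\|R\|^2\frac{\tau^2}{T},\qquad |\bar J_\delta-\bar J_h|\le C_*\|R\|^2\frac{\tau^2}{\lambda T}\,\bar J_h.\tag{3.1}$$

*Proof.* All constants in this proof are absolute. Both Gramians vanish on $V_h^\perp$, so we work on the range of $\Pi_h$. We write $A$ for $A_h$ and $P$ for $\Pi_hP\Pi_h$. Set
$$X:=\int_0^\infty e^{-sA}Pe^{-sA}\,ds,\qquad E:=e^{-TA},\qquad F:=r(\tau A)^K,\qquad W:=F-E.$$
Clearly, $G_h=X-EXE$. Comparing matrix entries in an eigenbasis of $A$, we see from (2.8) that $G_\delta=X-FXF$ with the *same* operator $X$. Hence
$$G_h-G_\delta=WXW+WXE+(WXE)^*.$$
By (2.9), $W=w(A)$ for a function satisfying
$$|w(\kappa)|\le\min\{2,\ C\tau^2\kappa/T,\ CT\tau^2\kappa^3\}.$$
Since $0\le X\le\|P\|(2A)^{-1}$, we get
$$\|WXW\|\le\|P\|\sup_{\kappa>0}\frac{w(\kappa)^2}{2\kappa}\le C\|P\|\frac{\tau^2}T.$$

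Next, we split $WXE=\int_0^\infty We^{-sA}Pe^{-(s+T)A}\,ds$ at $s=T$. Because $\|We^{-sA}\|\le CT\tau^2s^{-3}$, the part over $(T,\infty)$ has norm at most $C\|P\|\tau^2/T$. The part over $(0,T)$ equals
$$-WA^{-1}\Big(\big[e^{-sA}Pe^{-(s+T)A}\big]_{s=0}^{s=T}+\int_0^Te^{-sA}PAe^{-(s+T)A}\,ds\Big).$$
As $\|Ae^{-(s+T)A}\|\le1/T$, its norm is at most $3\|P\|\,\|WA^{-1}\|\le C\|P\|\tau^2/T$. This proves the first estimate.

With $\varepsilon:=\|G_h-G_\delta\|/\lambda$, we have $\lambda+G_h\le(1+\varepsilon)(\lambda+G_\delta)$, and the same with $h$ and $\delta$ exchanged. Inversion reverses the order of positive definite operators. Thus (2.4) gives $(1+\varepsilon)^{-1}\bar J_h\le\bar J_\delta\le(1+\varepsilon)\bar J_h$. ∎

**Corollary 3.2.** *Assume (2.2). For all $y_d\in H$,*
$$|\bar J_\delta-\bar J|\le C(\tau^2+h^2|\log h|)\,\bar J,\qquad \|\bar y(T)-\bar y_\delta(T)\|\le C(\tau^2+h^2|\log h|)\,\|y_d\|.$$

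*Proof.* Bound $\|G-G_\delta\|$ by (2.13) and (3.1). The first claim follows as in the preceding proof. The second follows from (2.5) and $\bar y(T)-\bar y_\delta(T)=\lambda(p_\delta-p)$. ∎

**Proposition 3.3 (Sharp constant).** *For distributed control, (3.1) holds with $C_*=1/(16e)$. If in addition $V_h=V$, then*
$$\lim_{K\to\infty}\ \tau^{-2}\sup_{y_d\ne0}\frac{|\bar J_\delta-\bar J|}{\bar J}=\frac1{16e\lambda T}.$$

*Proof.* Both Gramians are now functions of $A_h$. At an eigenvalue $\kappa$, with $x=\tau\kappa$, they take the values
$$g=\frac{1-e^{-2Kx}}{2\kappa},\qquad g_\delta=\frac{1-r(x)^{2K}}{2\kappa}.$$
By (2.11) and (2.12),
$$\frac{|g-g_\delta|}{\tau}\le\begin{cases}\frac19Kx^2e^{-2Kx}\le(9e^2K)^{-1},&x\le1,\\[2pt] \frac12e^{-2K},&1\le x\le2,\\[2pt] \frac1{2x}e^{-8K/x}\le(16eK)^{-1},&x\ge2.\end{cases}$$
All three bounds are at most $(16eK)^{-1}$, which proves the first claim.

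For $V_h=V$, the supremum in the statement equals the supremum of $|g-g_\delta|/(\lambda+g_\delta)$ over all eigenvalues. By (2.1), we can choose eigenvalues such that $x/(8K)\to1$ as $K\to\infty$. Along this choice, $r(x)^{2K}\to e^{-1}$, $e^{-2Kx}\to0$ and $g_\delta\to0$. The upper bound is therefore attained in the limit. ∎

For example, take distributed control with $T=1$, $\lambda=10^{-3}$ and $K=50$. Then $\bar J_\delta$ differs from $\bar J_h$ by less than one percent, for every target and every spatial mesh.

**Remark 3.4 (Differences to existing results).**

(a) The identity $G_\delta=X-FXF$ underlies Smith's iteration for Lyapunov equations [6], where $K\to\infty$ for a fixed shift. Here $K\tau=T$ is fixed and $\|F\|$ need not be small. Theorem 3.1 also does not require $P$ to commute with $A$ or to preserve smoothness.

(b) The spatial term $h^2|\log h|$ is known, see [13] and the references there. That paper proves the operator norm rate $\tau|\log\tau|+h^2|\log h|$ for Lie splitting of the more general Riccati equation.

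(c) The error analysis in [1] derives quasi-best approximation from a discrete inf-sup condition. The resulting order $\max\{h,\tau\}$ presupposes a sufficiently regular solution. Our argument uses neither of these assumptions.

## 4 Reconstruction of the Control

For $\operatorname{Re}\zeta>0$, let $f_\zeta(s):=e^{-\zeta s}$. For $\kappa>0$, let $f_\kappa^\tau$ be the step function on $I$ with value $c_k(\tau\kappa)$ on $I_k$. On an eigenvector with eigenvalue $\kappa$, the operators $Z_h$ and $Z_\delta$ act as multiplication by $f_\kappa$ and $f_\kappa^\tau$.

For $1\ll\tau\kappa\ll K$, these two functions look very different. The first is concentrated in a small part of $I_0$, while the second oscillates over many steps. By (2.8), however, they have almost the same norm. We now use an isometry that essentially maps one to the other.

### 4.1 Laguerre functions

Let $L_k$ be the Laguerre polynomials and set
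$$\ell_k(s):=2(-1)^kL_k(4s/\tau)\,e^{-2s/\tau}.$$
We recall three standard facts [14]:

- The functions $\psi_k(x):=L_k(x)e^{-x/2}$ form an orthonormal basis of $L_2(0,\infty)$.
- They satisfy $-(x\psi_k')'+\frac x4\psi_k=(k+\frac12)\psi_k$.
- For $\xi>0$, we have $\int_0^\infty e^{-\xi x}L_k(x)\,dx=(\xi-1)^k\xi^{-k-1}$.

After scaling, the $\ell_k$ form an orthogonal basis with $\|\ell_k\|_{L_2(0,\infty)}^2=\tau$, and
$$f_\kappa=\sum_{k=0}^\infty c_k(\tau\kappa)\,\ell_k,\qquad s\,\ell_k-\frac{\tau^2}4(s\,\ell_k')'=s_k\,\ell_k.\tag{4.1}$$

The first identity suggests replacing the indicator function of $I_k$ by $\ell_k$. Only $K$ coefficients are available, though, and for moderate $\kappa$ they have not yet decayed at $k=K$. The second identity shows how to handle the truncation. The eigenvalues $s_k$ are exactly the midpoints of the time steps, and the operator is multiplication by $s$ up to a term with the factor $\tau^2$. A smooth cutoff in $k$ should therefore act like a cutoff in time.

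Fix $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$, $\chi=1$ on $[0,T/2]$ and $\chi=0$ on $[T,\infty)$. Let $v$ be a step function with values $v_0,\dots,v_{K-1}$ in a Hilbert space. Denote by $\mathcal Iv$ the piecewise linear interpolant of the points $(s_k,v_k)$, extended linearly to the two outer half steps. We define the *reconstruction*
$$(\mathcal Lv)(s):=\sum_{k=0}^{K-1}\chi(s_k)\,\ell_k(s)\,v_k+\big(1-\chi(s)\big)(\mathcal Iv)(s),\qquad s\in I.\tag{4.2}$$
Each value of $\mathcal Lv$ is a linear combination of the $v_k$ with explicit scalar weights. The first term has $L_2$-norm at most $\|v\|_{L_2(I)}$ by orthogonality, and $\|\mathcal Iv\|_{L_2(I)}\le2\|v\|_{L_2(I)}$. Hence
$$\|\mathcal Lv\|_{L_2(I)}\le3\|v\|_{L_2(I)}.\tag{4.3}$$

### 4.2 Error analysis

**Proposition 4.1.** *For all $\kappa\ge\kappa_1$,*
$$\|f_\kappa-\mathcal Lf_\kappa^\tau\|_{L_2(I)}\le C\min\{\kappa^{-1/2},\ \tau^2\kappa^{1/2}\}\le C\tau.$$

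*Proof.* By (2.8), both $f_\kappa$ and $f^\tau_\kappa$ have norm at most $(2\kappa)^{-1/2}$. With (4.3), this gives the bound $C\kappa^{-1/2}$. The last inequality of the statement follows by taking the geometric mean. It remains to prove the bound $C\tau^2\kappa^{1/2}$.

Let $\Lambda$ be the self-adjoint operator in $L_2(0,\infty;\mathbb C)$ with $\Lambda\ell_k=s_k\ell_k$. Since $\chi(s_k)=0$ for $k\ge K$, (4.1) yields on $I$
$$\mathcal Lf^\tau_\kappa-f_\kappa=\big(\chi(\Lambda)f_\kappa-\chi f_\kappa\big)+(1-\chi)\big(\mathcal If^\tau_\kappa-f_\kappa\big).\tag{4.4}$$

*The first term.* Let $\zeta=\kappa+i\theta$ with $\theta\in\mathbb R$. We test the differential equation in (4.1) with $f_\zeta$ and integrate by parts twice. The boundary terms vanish, at $s=0$ because of the factor $s$. This shows that $f_\zeta$ lies in the domain of $\Lambda$ and
$$\Lambda f_\zeta-sf_\zeta=-\frac{\tau^2}4(sf_\zeta')'=\frac{\tau^2}4(\zeta-\zeta^2s)f_\zeta.$$
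Using $|\zeta|\le\kappa(1+|\theta|/\kappa_1)$, we obtain
$$\|\Lambda f_\zeta-sf_\zeta\|_{L_2(0,\infty)}\le\frac{\tau^2}4\Big(\frac{|\zeta|}{(2\kappa)^{1/2}}+\frac{|\zeta|^2}{2\kappa^{3/2}}\Big)\le C\tau^2\kappa^{1/2}(1+\theta^2).$$
For $\omega\in\mathbb R$, we have in $L_2(0,\infty)$
$$\frac{d}{d\theta}\Big(e^{-i(\omega-\theta)\Lambda}f_{\kappa+i\theta}\Big)=i\,e^{-i(\omega-\theta)\Lambda}(\Lambda-s)f_{\kappa+i\theta}.$$
The group $e^{-i\theta\Lambda}$ is unitary, so integration from $0$ to $\omega$ gives
$$\|e^{-i\omega\Lambda}f_\kappa-e^{-i\omega s}f_\kappa\|_{L_2(0,\infty)}\le C\tau^2\kappa^{1/2}|\omega|(1+\omega^2).$$
Write $\chi(s)=\int_{\mathbb R}\check\chi(\omega)e^{-i\omega s}\,d\omega$ with a Schwartz function $\check\chi$. Integrating against $\check\chi$ shows
$$\|\chi(\Lambda)f_\kappa-\chi f_\kappa\|_{L_2(0,\infty)}\le C\tau^2\kappa^{1/2}.$$

*The second term.* It vanishes on $[0,T/2]$. On $[T/2,T]$, the interpolant only uses nodes with $k\ge K/2-3/2\ge K/4$. We bound the nodal errors by (2.10), and the interpolation or extrapolation error of $f_\kappa$ by its second derivative on $[T/4,T]$. This gives
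$$|\mathcal If_\kappa^\tau-f_\kappa|\le C(\tau\kappa)^{1/2}K^{-3/2}+C\tau^2\kappa^2e^{-\kappa T/4}\le C\tau^2\kappa^{1/2}\quad\text{on }[T/2,T].$$
Inserting both estimates into (4.4) completes the proof. ∎

**Theorem 4.2 (Order doubling).** *Assume (2.2), and let $y_d\in H^\sigma(\Omega)$ with $0\le\sigma\le1$. Then $\tilde u_\delta:=\mathcal L\bar u_\delta$ satisfies*
$$\|\bar u-\tilde u_\delta\|_{\mathcal U}\le C(\tau+h)^{1+\sigma}\|y_d\|_\sigma,\qquad 0\le\hat J(\tilde u_\delta)-\bar J\le C(\tau+h)^{2+2\sigma}\|y_d\|_\sigma^2,$$
*without any relation between $\tau$ and $h$.*

*Proof.* The second estimate follows from the first and (2.7). The map $y_d\mapsto\bar u-\tilde u_\delta$ is linear, so by interpolation it suffices to treat $\sigma\in\{0,1\}$.

Expanding in an orthonormal eigenbasis of $A_h$, we obtain from Proposition 4.1
$$\|(Z_h-\mathcal LZ_\delta)q\|_{\mathcal H}\le\begin{cases}C\tau\|q\|,&q\in H,\\ C\tau^2\|q\|_1,&q\in V_h.\end{cases}$$
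For $q\in V$, we apply the second bound to the Ritz projection $q_h$ and the first to $q-q_h$. By Lemma 2.2, this gives $C(\tau^2+\tau h)\|q\|_1$. Together with (2.14), we arrive at
$$\|(Z-\mathcal LZ_\delta)q\|_{\mathcal H}\le C(\tau+h)^{1+\sigma}\|q\|_\sigma.\tag{4.5}$$

Since $\mathcal L$ acts only in time, it commutes with $R^*$. Hence (2.4) gives
$$\bar u-\tilde u_\delta=R^*(Z-\mathcal LZ_\delta)p+R^*\mathcal LZ_\delta(p-p_\delta).$$
The first term is bounded by (4.5) and (2.6). By (4.3), the norm of the second is at most $C\|p-p_\delta\|$. Finally, (2.5), (2.14), Theorem 3.1 and (2.6) yield
$$\|p-p_\delta\|\le\lambda^{-1}\big(\|(G-G_h)p\|+\|G_h-G_\delta\|\,\|p\|\big)\le C(h^{1+\sigma}+\tau^2)\|y_d\|_\sigma.\qquad∎$$

The case $\sigma=0$ answers our question: for every $L_2$ target, the true cost of $\tilde u_\delta$ is within $\mathcal O(\tau^2+h^2)$ of the optimum.

**Remark 4.3 (Differences to existing results, continued).**

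(a) Meidner and Vexler [3] and von Daniels, Hinze and Vierling [4] prove second order for tracking functionals distributed in time, where the adjoint state vanishes at $t=T$. The midpoint interpolation $\mathcal I$ is taken from these works. Apel and Flaig [5] prove second order for sufficiently smooth solutions, also with variable steps.

For Problem 1.1, the regularity $\bar z\in H^2(I;H)$ behind second-order interpolation means $p\in D(A^{3/2})$. For smooth $\Gamma$ and $\mu$, this amounts to three spatial derivatives of the misfit and the Robin condition. Theorem 4.2 gives second order for every $y_d\in H^1(\Omega)$.

(b) The expansion in (4.1) is the basis of the Cayley transform method of Gavrilyuk and Makarov [7], see also Abadias and Miana [8]. There, the truncated series serves as a solver, and its scale is not tied to a temporal mesh. Here, the given discretization prescribes both the scale and the number of terms, and the omitted tail is not small in $L_2(0,\infty)$. Smooth filters are standard in spectral methods. To our knowledge, the combination (4.2) and its error estimate are new.

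(c) A terminal layer can also be resolved by solving the problem on a graded mesh. We claim no advantage over that approach. Our results concern the information already contained in the solution on a uniform mesh.

**Remark 4.4 (Inhomogeneous boundary data).** Let $y^0$ and $y_\delta^0$ be the exact and discrete uncontrolled states for a nonzero Robin datum. Then (2.4) holds with the targets $y_d-y^0(T)$ and $y_d-y^0_\delta(T)$, respectively.

By (2.4) and (4.3), both $\bar J_\delta^{1/2}$ and $\tilde u_\delta$ are Lipschitz functions of the target, uniformly in $\delta$. Their errors are thus bounded by those for the target $y_d-y^0(T)$, plus $C\|y^0(T)-y_\delta^0(T)\|$. This additional term is the error of a single forward problem and does not involve $y_d$.

### 4.3 Control constraints

Let $U_{\rm ad}\subset U$ be nonempty, closed and convex, with metric projection $\Phi$. In this subsection only, both problems carry the constraint $u(s)\in U_{\rm ad}$ for almost all $s$, and constants may depend on $U_{\rm ad}$. The discrete controls are still taken from $\mathcal U_\delta$, so they are not discretized in space.

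**Theorem 4.5.** *Assume (2.2) and let $y_d\in H$. The admissible control $\tilde u_\delta:=\Phi(\lambda^{-1}R^*\mathcal L\bar z_\delta)$ satisfies*
$$\|\bar u-\tilde u_\delta\|_{\mathcal U}\le C(\tau\log K+h)(1+\|y_d\|).$$

*Proof.* Define $p$ and $p_\delta$ through the terminal misfits as before, so that $\bar z_\delta=\lambda Z_\delta p_\delta$. The optimality conditions now read $\bar u=\Phi(R^*Zp)$ and $\lambda p+N(p)=y_d$, where
$$N(q):=\int_IZR\,\Phi(R^*Zq)\,ds.$$
The same holds with the index $\delta$. Comparison with a constant admissible control shows $\|p\|\le C(1+\|y_d\|)$.

The map $N_\delta$ is monotone because $\Phi$ is. We test the difference of the two equations with $p-p_\delta$ and use that $\Phi$ is nonexpansive. This gives
$$\lambda\|p-p_\delta\|\le\|N(p)-N_\delta(p)\|\le C(1+\|p\|)\int_I\|Z(s)-Z_\delta(s)\|\,ds.$$
For $s\in I_k$ with $k\ge1$, we have $|e^{-\kappa s}-e^{-\kappa s_k}|\le\tau\kappa e^{-k\tau\kappa}\le1/k$. Together with (2.10), this yields $\|Z_h(s)-Z_\delta(s)\|\le C/(k+1)$ on $I_k$. The same bound is trivial for $k=0$. By (2.13), the integral is therefore at most $C(\tau\log K+h^2|\log h|)$.

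Finally,
$$\|\bar u-\tilde u_\delta\|_{\mathcal U}\le\|R\|\big(\|(Z-\mathcal LZ_\delta)p\|_{\mathcal H}+\|\mathcal LZ_\delta(p-p_\delta)\|_{\mathcal H}\big),$$
and the claim follows from (4.3) and (4.5) with $\sigma=0$. ∎

## 5 Order Barriers

In this section, we consider unconstrained distributed control with $V_h=V$. We allow any one-step scheme of the form
$$y^{j+1}=\rho(\tau A)y^j+\tau\sum_{i=1}^d\varphi_i(\tau A)u^{j,i},\qquad y^0=0.\tag{5.1}$$
The discrete cost is $\frac12\|y^K-y_d\|^2+\frac\lambda2\tau\sum_{j,i}\|u^{j,i}\|^2$, and $\bar J_\delta$ denotes its minimum. The real functions $\rho$ and $\varphi_i$ are fixed and satisfy
$$|\rho(x)|\le1,\qquad\sum_{i=1}^d\varphi_i(x)^2\le C_1(1+x)^{-2}\qquad(x\ge0).\tag{5.2}$$
The scheme is called *damped* if $\limsup_{x\to\infty}|\rho(x)|<1$.

The method (2.3) corresponds to $\rho=r$, $d=1$ and $\varphi_1=c_0$. Expanding the control in normalized Legendre polynomials on each step, one also obtains the continuous Petrov–Galerkin and the discontinuous Galerkin methods of any fixed degree. The discontinuous Galerkin methods are damped.

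A *post-processing* is any map, linear or not, from discrete controls $(u^{j,i})$ to functions $\tilde u\in\mathcal U$. For $1\le m\le K$, we call it *$(M,m)$-stable* if
$$\|\tilde u\|_{L_2(I_0;H)}^2\le M^2\,\tau\sum_{j=K-m}^{K-1}\sum_{i=1}^d\|u^{j,i}\|^2.\tag{5.3}$$
Recall that $I_0$ is the step next to the final time. For the method (2.3), the identity is $(1,1)$-stable, $\mathcal I$ is $(2,2)$-stable, and $\mathcal L$ is $(3,K)$-stable. By *stable* we mean that $M$ does not depend on $K$, and by *local* that $m$ does not either.

**Theorem 5.1 (Order barriers).** *Let a scheme satisfy (5.1) and (5.2), and let $\tilde u$ be an $(M,m)$-stable post-processing of its optimal control. For $0\le\sigma\le1$,*
$$\sup_{\|y_d\|_\sigma=1}\|\bar u-\tilde u\|_{\mathcal U}\ge c\Big(\frac\tau m\Big)^{(1+\sigma)/2},\qquad \sup_{\|y_d\|=1}|\bar J_\delta-\bar J|\ge c\tau^2.$$
*If the scheme is damped, the right-hand sides can be replaced by $c\tau^{(1+\sigma)/2}$ and $c\tau$, for every $m$. The constant $c$ may depend on $M$ and on the scheme, but not on $m$ or $K$.*

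*Proof.* By (2.1), $\gamma:=\sup_j\kappa_{j+1}/\kappa_j$ is finite. Let $\Theta\ge\max\{1,\kappa_1T\}$ be a constant to be fixed below. There is an eigenvalue $\kappa$ such that $x:=\tau\kappa\in[\Theta m,\gamma\Theta m]$. We take a corresponding normalized eigenfunction $\phi$ as the target.

As in (2.4), the optimal controls are
$$\bar u=\frac{f_\kappa\,\phi}{\lambda+g},\qquad \bar u^{K-1-k,i}=\frac{\rho(x)^k\varphi_i(x)\,\phi}{\lambda+g^{(K)}},$$
where
$$g=\frac{1-e^{-2T\kappa}}{2\kappa}\le T,\qquad g^{(m)}:=\tau\sum_{k=0}^{m-1}\rho(x)^{2k}\sum_{i=1}^d\varphi_i(x)^2.$$
By (5.2),
$$g^{(m)}\le\frac{C_1\tau m}{x^2}\le\frac{C_1}{\Theta\kappa}.\tag{5.4}$$
Using $x\ge1$ for the first inequality and (5.3) for the second, we get
$$\|\bar u\|_{L_2(I_0;H)}\ge\frac{\kappa^{-1/2}}{2(\lambda+T)},\qquad \|\tilde u\|_{L_2(I_0;H)}\le\frac M\lambda\Big(\frac{C_1}\Theta\Big)^{1/2}\kappa^{-1/2}.$$
Fix $\Theta\ge8C_1$ so large that the second bound is at most half the first. Then $\|\bar u-\tilde u\|_{\mathcal U}\ge c\kappa^{-1/2}$. Both bounds scale linearly with the target. For $y_d=\kappa^{-\sigma/2}\phi$, the error is thus at least $c\kappa^{-(1+\sigma)/2}$. The first claim follows from $\kappa\le\gamma\Theta m/\tau$.

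For the second claim, take $y_d=\phi$ with $\kappa$ chosen as for $m=K$. Then $g\ge1/(4\kappa)$ and $g^{(K)}\le1/(8\kappa)$, so that
$$\bar J_\delta-\bar J=\frac{\lambda\,(g-g^{(K)})}{2(\lambda+g)(\lambda+g^{(K)})}\ge\frac c\kappa\ge c\tau^2.\tag{5.5}$$

If the scheme is damped, then $\sum_{k\ge0}\rho(x)^{2k}\le C_2$ for all $x\ge\Theta$, once $\Theta$ is large. We now choose $x\in[\Theta,\gamma\Theta]$. In place of (5.4), we get $g^{(m)}\le C_1C_2/(\Theta\kappa)$ for every $m$. Both arguments then apply with $C_1C_2$ in place of $C_1$ and with $\kappa\le\gamma\Theta/\tau$. ∎

**Remark 5.2 (Consequences for the method (2.3)).**

(a) Since $\tau/K=\tau^2/T$, the case $m=K$ shows that the temporal order in Theorem 4.2 is optimal. Raising the polynomial degree does not improve it. Moreover, this order requires $m\ge cK$, so a stable reconstruction has to use a fixed fraction of all time steps.

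(b) The case $m=1$ bounds the worst-case order of $\bar u_\delta$ by $(1+\sigma)/2$, and this order is attained. Indeed, for $x=\tau\kappa\le1$, (2.12) gives $|f_\kappa-f^\tau_\kappa|\le Cxe^{-kx/2}$ on $I_k$. Together with (2.8), we obtain for all $\kappa$
$$\|f_\kappa-f_\kappa^\tau\|_{L_2(I)}\le C\min\{\kappa^{-1/2},\tau\kappa^{1/2}\}.$$
The proof of Theorem 4.2, with $\mathcal L$ omitted, then gives $\|\bar u-\bar u_\delta\|_{\mathcal U}\le C\tau^{(1+\sigma)/2}\|y_d\|_\sigma$.

In view of (2.7), the reported and the true cost of $\bar u_\delta$ have different orders:
$$\sup_{\|y_d\|=1}|\bar J_\delta-\bar J|\asymp\tau^2,\qquad \sup_{\|y_d\|=1}\big(\hat J(\bar u_\delta)-\bar J\big)\asymp\tau.$$

**Remark 5.3 (Damping steps).** A common remedy for rough data is to use a few implicit Euler steps [15]. Suppose that the last $m\ge1$ steps of (2.3) are replaced in this way, with $m$ fixed. At an eigenvalue $\kappa=x/\tau$, the discrete Gramian becomes
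$$g_\delta=\frac{1-(1+x)^{-2m}}{\kappa(2+x)}+(1+x)^{-2m}\,\frac{1-r(x)^{2(K-m)}}{2\kappa}.$$
For large $K$, we can choose $x\in[1,\gamma]$ and obtain
$$g-g_\delta\ge\tau\,\frac{1-(1+x)^{-2m}}{2(2+x)}-\frac\tau2e^{-2K}\ge c\tau.$$
By the formula in (5.5), this modification lowers the worst-case order of the optimal value from two to at most one.

## 6 Summary, conclusions and outlook

For Problem 1.1 on uniform temporal meshes, we have shown the following about the space-time method of [1].

- The optimal value and the terminal state are of second order in time for all $L_2$ targets, without a CFL condition.
- The reconstruction (4.2) yields a control with error $\mathcal O((\tau+h)^{1+\sigma})$ for $H^\sigma$ targets, $0\le\sigma\le1$, provided (2.2) holds. With convex control constraints and $L_2$ targets, the error is $\mathcal O(\tau\log K+h)$.
- For unconstrained distributed control, these temporal orders are optimal in the worst case among the schemes (5.1)–(5.2) with stable post-processing. Damped schemes reach at most half of them, and local post-processing reaches at most half the order for the control.

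The oscillating Crank–Nicolson values are thus Laguerre coefficients of the terminal layer. They describe it down to the time scale $\tau^2/T$, and damping removes this information.

Our proofs use a symmetric, time-independent operator and a purely terminal observation. Time-dependent coefficients, additional running costs for the state and boundary control are not covered. A numerical study of the reconstruction, including the choice of $\chi$, also remains to be done.

## References

[1] N. Beranek, M. A. Reinhold, K. Urban: A space-time variational method for optimal control problems: well-posedness, stability and numerical solution. arXiv:2010.00345.

[2] R. Andreev, J. Schweitzer: Conditional space-time stability of collocation Runge–Kutta for parabolic evolution equations. Electron. Trans. Numer. Anal. 41, 62–80 (2014).

[3] D. Meidner, B. Vexler: A priori error analysis of the Petrov–Galerkin Crank–Nicolson scheme for parabolic optimal control problems. SIAM J. Control Optim. 49, 2183–2211 (2011).

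[4] N. von Daniels, M. Hinze, M. Vierling: Crank–Nicolson time stepping and variational discretization of control-constrained parabolic optimal control problems. SIAM J. Control Optim. 53, 1182–1198 (2015).

[5] T. Apel, T. G. Flaig: Crank–Nicolson schemes for optimal control problems with evolution equations. SIAM J. Numer. Anal. 50, 1484–1512 (2012).

[6] R. A. Smith: Matrix equation $XA+BX=C$. SIAM J. Appl. Math. 16, 198–201 (1968).

[7] I. P. Gavrilyuk, V. L. Makarov: Representation and approximation of the solution of an initial value problem for a first order differential equation in Banach spaces. Z. Anal. Anwend. 15, 495–527 (1996).

[8] L. Abadias, P. J. Miana: $C_0$-semigroups and resolvent operators approximated by Laguerre expansions. arXiv:1311.7542.

[9] Yu. Netrusov, Yu. Safarov: Weyl asymptotic formula for the Laplacian on domains with rough boundaries. Comm. Math. Phys. 253, 481–509 (2005).

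[10] M. Hinze: A variational discretization concept in control constrained optimization: the linear-quadratic case. Comput. Optim. Appl. 30, 45–61 (2005).

[11] R. Löscher, M. Reichelt, O. Steinbach: Space-time tensor-product finite element methods for parabolic problems. arXiv:2607.19107.

[12] V. Thomée: Galerkin Finite Element Methods for Parabolic Problems, 2nd edn. Springer, Berlin (2006).

[13] E. Hansen, T. Stillfjord, T. Åberg: Convergence analysis of a full discretization of operator-valued differential Riccati equations. arXiv:2604.25411.

[14] G. Szegő: Orthogonal Polynomials, 4th edn. American Mathematical Society, Providence (1975).

[15] R. Rannacher: Finite element solution of diffusion problems with irregular data. Numer. Math. 43, 309–327 (1984).
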